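# Approachability by a leader with few spare actions: A homological criterion and its complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Stackelberg variant of approachability, in which the decision maker moves first at every stage and the target is a single point. Deciding whether the target is approachable is NP-hard, and is known to be polynomial in fixed dimension. We show that it is also polynomial, in any dimension, when the decision maker has few actions to spare. The relevant parameter is the deficiency δ: the largest amount by which the size of a set of his actions exceeds the dimension spanned by their rewards, measured from the target. We first prove that approachability is determined by these dimensions, together with the sets of actions that can average to the target when the adversary cooperates. This leads to an algorithm whose running time is $m^{O(\delta)}$ times a polynomial, where $m$ is the number of the decision maker's actions. It needs only a best-response oracle for the adversary, and its number of oracle calls has exponent δ + O(1), which is optimal for deterministic algorithms. Under the exponential time hypothesis, the exponent of the running time must grow linearly with δ even if the adversary has two actions. With simultaneous moves, the problem is NP-hard already for δ = 1.

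*JEL classification:* C73; C79

## 1. Introduction

A decision maker, $P_1$, repeatedly plays a finite game with rewards in $\mathbb{R}^k$ against an adversary, $P_2$, and wants his average reward to converge to a given target (Blackwell, 1956). Mannor and Tsitsiklis (2009) introduced the variant in which $P_2$ sees the current action of $P_1$ before choosing hers. They proved that deciding whether $\{0\}$ is approachable in this variant is NP-hard, and gave an algorithm that is polynomial for fixed $k$. This suggests that the difficulty lies in the number of objectives. However, objectives also use up actions. As we shall see, if $P_1$ can approach $\{0\}$, needs all of his $m$ actions to do so, and has rewards that span $\mathbb{R}^k$, then $m\ge k+1$. We ask what happens near this minimum: is the problem still hard when there are many objectives but few actions to spare?

The answer is that it is not. In Section 2 we define the deficiency δ of a game, which equals $m-k$ in the situation just described. We then characterize approachability by a rank condition, modulo 2, on the family of action sets that can reach the target with the *help* of $P_2$. In Section 3 we turn this characterization into an algorithm that is polynomial for every fixed δ. The algorithm lists all minimal sets of actions with which $P_1$ can succeed, and extends to polyhedral targets, with the deficiency computed from their equality constraints. We then show that its exponent cannot be substantially improved, and that simultaneous play is NP-hard already at deficiency one.

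The condition that we test also arises in hybrid systems (Alur et al., 2013) and in Minkowski games (Le Roux et al., 2016). The polynomial algorithms in those papers again require a fixed dimension. The closest earlier results concern two special cases. First, Klee et al. (1993) study the recognition of systems of $k+1$ cones in $\mathbb{R}^k$ from which every selection surrounds the origin; this is essentially our case $m=k+1$. Second, when all rewards are signed unit vectors, our problem is Boolean unsatisfiability and δ is the maximum deficiency of the formula. There, the inequality $m\ge k+1$ is Tarsi's lemma (Aharoni and Linial, 1986), and polynomial algorithms for fixed deficiency are due to Kullmann (2000) and Fleischner et al. (2002). We extend these results to arbitrary rational rewards, where there are no truth values to enumerate. The extension has a limit: Szeider (2004) solves the Boolean problem in time $2^{\delta}$ times a polynomial, and we show that no such bound holds for games unless the exponential time hypothesis fails.

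Our main tool is the nerve theorem. Its use to detect holes in a cover is well established (see de Silva and Ghrist, 2007, and the references in Keller and Perles, 2025). What we exploit is that, when the deficiency is small, the relevant faces of the nerve are complements of small sets.

## 2. A criterion for approachability

### 2.1. Model and background

The players have finite action sets $\mathcal A$ and $\mathcal B$, of sizes $m$ and $n$. At each stage $P_1$ chooses $a\in\mathcal A$, then $P_2$ observes $a$ and chooses $b\in\mathcal B$, and the reward is $M(a,b)\in\mathbb{Q}^k$. Both players observe the past. A polyhedron $D$ is *approachable* if $P_1$ can make the distance from the average reward to $D$ tend to zero almost surely, uniformly over the strategies of $P_2$. A *response* is a map $f:\mathcal A\to\mathcal B$. Our starting point is the following result (Mannor and Tsitsiklis, 2009, Theorem 3.1).

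**Theorem 2.1.** *The polyhedron $D$ fails to be approachable if and only if there is a response $f$ such that $D$ is disjoint from $\operatorname{conv}\{M(a,f(a)) : a\in\mathcal A\}$.*

We call such a response *excluding*. Unless stated otherwise, $D=\{0\}$. Let

$$g_a(d)=\max_{b\in\mathcal B} d^\top M(a,b).$$

By separation, $\{0\}$ fails to be approachable exactly when some $d$ satisfies $g_a(d)>0$ for every $a$. We will sometimes specify a game by listing these inequalities, identifying rewards with linear forms in $d$.

A nonempty set $J\subseteq\mathcal A$ is *sufficient* if $\{0\}$ is approachable using only the actions in $J$. It is *irredundant* if, in addition, no proper subset is sufficient. Let $L_J$ be the linear span of $\{M(a,b): a\in J,\ b\in\mathcal B\}$, write $L_a=L_{\{a\}}$, and put

$$r(J)=\dim L_J,\qquad \nu(J)=|J|-r(J).$$

**Definition 2.1.** The *deficiency* of the game is $\delta=\max_{J\subseteq\mathcal A}\nu(J)$.

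Since $\nu(\emptyset)=0$, we have $\delta\ge0$. The maximum over subsets is needed, because one extra action with rewards along many new coordinate axes makes $m-k$ arbitrarily negative without affecting approachability. We will use the following observation several times: if, after setting aside $p$ actions, one can choose a reward for each remaining action so that the chosen rewards are linearly independent, then $\delta\le p$.

To recover the Boolean case, associate an action with each clause of a formula, and give it the reward $e_i$ for each literal $x_i$ and $-e_i$ for each literal $\bar x_i$. Then $r(J)$ counts the variables of $J$, and the sufficient sets are the unsatisfiable subformulas.

### 2.2. Lean sets of actions

Let $c_a=\frac1n\sum_b M(a,b)$, and define

$$O_a=\{d : g_a(d)\le 0,\ d^\top c_a<0\}.$$

Thus, $d\notin O_a$ if and only if either $g_a(d)>0$ or $d\perp L_a$.

**Definition 2.2.** Let $J\subseteq\mathcal A$ be nonempty.

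(a) $J$ is *lean* if the sets $O_a$, $a\in J$, cover $L_J\setminus\{0\}$.

(b) $J$ is *critical* if $\nu(I)<\nu(J)$ for every proper subset $I$ of $J$.

In the Boolean case, part (a) is the notion of a lean formula (Kullmann, 2003). The proof of part (b) of the next lemma is adapted from that setting.

**Lemma 2.1.**

(a) *Every lean set is sufficient.*

(b) *Every irredundant set is lean.*

(c) *Every lean set is critical.*

**Proof.** (a) Suppose that $g_a(d)>0$ for all $a\in J$. The projection of $d$ on $L_J$ has the same property. It is therefore nonzero and belongs to no $O_a$ with $a\in J$, so $J$ is not lean.

(b) Suppose that $J$ is irredundant and that some nonzero $d\in L_J$ belongs to no $O_a$ with $a\in J$. The set $I=\{a\in J: d\perp L_a\}$ is a proper subset of $J$, so there is some $d'$ with $g_a(d')>0$ for all $a\in I$. For $a\in J\setminus I$ we have $g_a(d)>0$. Hence, for large $t$, we have $g_a(d'+td)>0$ for all $a\in J$, a contradiction.

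(c) Let $J$ be lean and $I\subsetneq J$. The space $W=L_J\cap L_I^\perp$ has dimension $w=r(J)-r(I)$, and we must show that $|J\setminus I|>w$. If not, the linear map $d\mapsto(d^\top c_a)_{a\in J\setminus I}$ on $W$ either has a nontrivial kernel or is bijective. In both cases some nonzero $d\in W$ satisfies $d^\top c_a\ge 0$ for all $a\in J\setminus I$. Since also $d\perp L_a$ for $a\in I$, this $d$ belongs to no $O_a$ with $a\in J$, a contradiction. □

It follows that $\{0\}$ is approachable if and only if there is a lean set, and that the irredundant sets are the minimal lean sets. By part (c), every irredundant set satisfies $|J|\ge r(J)+1$. If $\mathcal A$ itself is irredundant, then $\delta=m-r(\mathcal A)$.

### 2.3. The cooperative criterion

We now consider what the two players can achieve together.

**Definition 2.3.** A nonempty set $I\subseteq\mathcal A$ is *balanced* if there are weights $\lambda(a,b)>0$, for $a\in I$ and $b\in\mathcal B$, such that $\sum_{a,b}\lambda(a,b)M(a,b)=0$. A set is *free* if it has no balanced subset.

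In particular, the empty set is free, and subsets of free sets are free. Fix a nonempty $J\subseteq\mathcal A$, and let $F_j$ be the family of its free subsets of size $j$. Let $\partial_j$ be the matrix over the two-element field $\mathbb F_2$ whose rows are indexed by $F_{j-1}$, whose columns are indexed by $F_j$, and which has a 1 where the row is a subset of the column. We set $\partial_0=0$. With $r=r(J)$, define

$$\beta(J)=|F_r|-\operatorname{rank}\partial_r-\operatorname{rank}\partial_{r+1}. \tag{1}$$

This is the dimension of the reduced homology group $\tilde H_{r-1}(N_J;\mathbb F_2)$, where $N_J$ is the simplicial complex of free subsets of $J$.

We need two standard facts from topology. A finite union of open convex sets is homotopy equivalent to its *nerve*, the complex of subfamilies that have a common point (Hatcher, 2002, Corollary 4G.3). Also, a proper open subset of the sphere $S^{r-1}$ has $\tilde H_{r-1}=0$, whereas $\tilde H_{r-1}(S^{r-1};\mathbb F_2)=\mathbb F_2$. (For $r\ge2$ the vanishing follows from Hatcher, 2002, Proposition 3.29, and for $r=1$ it is immediate.)

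**Theorem 2.2.** *If $J$ is lean then $\beta(J)=1$, and otherwise $\beta(J)=0$. In particular, $\{0\}$ is approachable if and only if $\beta(J)=1$ for some nonempty $J\subseteq\mathcal A$.*

**Proof.** If $r=0$, then $J$ is lean, the only free subset is the empty set, and $\beta(J)=1$. Assume that $r\ge1$.

The sets $O_a$ need not be open, so we perturb the game. For $0<\varepsilon<1$, let

$$M_\varepsilon(a,b)=(1-\varepsilon)M(a,b)+\varepsilon c_a,$$

and let

$$U_a=\{d\in L_J : d^\top M_\varepsilon(a,b)<0\ \ \forall b\}=\{d\in L_J:(1-\varepsilon)g_a(d)+\varepsilon\, d^\top c_a<0\}.$$

Each $U_a$ is an open convex cone in $L_J$ that does not contain 0. Let $U=\bigcup_{a\in J}U_a$. We claim that the following hold for all sufficiently small ε:

(i) $U=L_J\setminus\{0\}$ if and only if $J$ is lean;

(ii) the nerve of the family $\{U_a\}_{a\in J}$ is $N_J$.

For (i), note that $O_a\cap L_J\subseteq U_a$, which settles the case where $J$ is lean. Otherwise, fix a nonzero $d\in L_J$ outside all the $O_a$, $a\in J$. For each such $a$, either $d\perp L_a$ or $g_a(d)>0$. In both cases $d\notin U_a$ once ε is small.

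For (ii), let $I\subseteq J$ be nonempty. By separation, $\bigcap_{a\in I}U_a$ is empty if and only if

$$\sum_{a\in I,\,b\in\mathcal B}\mu(a,b)M_\varepsilon(a,b)=0\quad\text{for some nonzero }\mu\ge0. \tag{2}$$

Writing $\mu_a=\sum_b\mu(a,b)$, the left-hand side of (2) equals $\sum_{a,b}\lambda(a,b)M(a,b)$, where

$$\lambda(a,b)=(1-\varepsilon)\mu(a,b)+\varepsilon\mu_a/n. \tag{3}$$

So if (2) holds, the set $\{a:\mu_a>0\}$ is balanced, and $I$ is not free. Conversely, suppose that $I$ has a balanced subset $I'$ with weights λ, and let $\lambda_a=\sum_b\lambda(a,b)$. Define

$$\mu(a,b)=\frac{\lambda(a,b)-\varepsilon\lambda_a/n}{1-\varepsilon}\quad\text{for } a\in I',$$

and $\mu(a,b)=0$ for $a\notin I'$. Then (3) holds on $I'$, and μ is positive there when ε is small, so (2) holds. As there are finitely many sets $I$, one choice of ε serves for all of them.

By (ii), $\beta(J)=\dim\tilde H_{r-1}(U;\mathbb F_2)$. The cone $U$ is homotopy equivalent to its intersection with the unit sphere of $L_J$. By (i), this intersection is the whole sphere when $J$ is lean, and is a proper open subset otherwise. This proves the first assertion, and the second follows from Lemma 2.1. □

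Thus, two games with the same function $r$ and the same balanced sets have the same sufficient sets, although neither of these data refers to hostile behavior by $P_2$. In the smallest case the criterion takes a simple form, which may be compared with the work of Klee et al. (1993).

**Corollary 2.1.** *Suppose that $m=r(\mathcal A)+1$. Then $\mathcal A$ is irredundant if and only if $\mathcal A$ is the only balanced set.*

**Proof.** Among complexes on $m$ vertices, only the boundary of the simplex has $\tilde H_{m-2}\neq0$. Hence $\mathcal A$ is lean if and only if it is the only balanced set. In that case $N_J$ is a full simplex for every nonempty proper subset $J$, so no such $J$ is lean. The result follows from Lemma 2.1. □

## 3. Games of bounded deficiency

### 3.1. A polynomial algorithm

Theorem 2.2 involves exponentially many sets $J$, and formula (1) may involve exponentially many subsets of each. Lemma 2.1(c) removes both obstacles: only critical sets need to be examined, there are few of them, and for each the subsets in (1) are nearly all of $J$. Our enumeration of critical sets is in the spirit of the matroid argument of Kullmann (2000).

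The function $r$ is submodular, so ν is supermodular. The maximizers of ν among the subsets of a set $K$ are therefore closed under intersection. We denote the smallest one by $\operatorname{core}(K)$; it is either empty or critical. An action $a\in K$ belongs to $\operatorname{core}(K)$ exactly when removing it lowers the maximum. Hence $\operatorname{core}(K)$ and δ can be computed in polynomial time by submodular function minimization (Grötschel et al., 1988).

We allow two forms of input. In the *explicit* model, the matrix $M$ is listed. In the *oracle* model, we are given a bound φ on the encoding length of a reward, and an oracle that, for any $a$ and rational $d$, returns a reward $M(a,b)$ maximizing $d^\top M(a,b)$. This covers, for instance, an adversary who picks a spanning tree or a perfect matching, with rewards that are additive over the edges. In the oracle model, "polynomial" means polynomial in $m$, $k$ and φ.

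**Algorithm:** LEANSETS

*Input:* A game, in either model.

*Steps:*

(a) For each $a$, find a basis of $L_a$ consisting of rewards of $a$.

(b) Starting from $\operatorname{core}(\mathcal A)$, repeatedly pass from a set $K$ to each of the sets $\operatorname{core}(K\setminus\{a\})$, $a\in K$. Let $\mathcal K$ be the family of nonempty sets encountered.

(c) Compute $\beta(J)$ for every $J\in\mathcal K$.

(d) If some $\beta(J)$ equals 1, declare $\{0\}$ approachable and output the minimal sets $J$ with this property. Otherwise, declare it not approachable.

**Theorem 3.1.** *The LEANSETS algorithm is correct, and it outputs exactly the irredundant sets. There are no such sets if $\delta=0$, and at most $(m+1)^{\delta-1}$ otherwise. The running time is $(m+1)^{O(\delta)}$ times a polynomial, and the number of oracle calls is at most $(m+1)^{\delta}$ times a polynomial. The degrees of these polynomials do not depend on δ.*

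**Proof.** We first show that $\mathcal K$ contains every critical set $J$. Suppose that $J\subseteq K'$, and let $K=\operatorname{core}(K')$. Then $\nu(J\cup K)\le\nu(K)$, so supermodularity gives

$$\nu(J\cap K)\ge\nu(J)+\nu(K)-\nu(J\cup K)\ge\nu(J).$$

Since $J$ is critical, $J\subseteq K$. In particular, $J\subseteq\operatorname{core}(\mathcal A)$. Moreover, if $J\subsetneq K\in\mathcal K$, then deleting an element of $K\setminus J$ leads to a smaller member of $\mathcal K$ that still contains $J$. Hence $J\in\mathcal K$. Correctness now follows from Lemma 2.1 and Theorem 2.2.

We next count. Every member $K$ of $\mathcal K$ is critical, so $\nu(K)\ge1$, and each deletion in Step (b) lowers ν by at least one. A member $J$ with $\nu(J)=j$ is therefore reached after at most $\delta-j$ deletions. There are at most $(m+1)^{\delta-j}$ such members, and at most $(m+1)^{\delta-1}$ members altogether.

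For such a $J$, formula (1) only involves subsets of sizes $r(J)-1$, $r(J)$ and $r(J)+1$. Each of these omits at most $j+1$ elements of $J$, so there are at most $(m+1)^{j+1}$ of them. Step (c) thus requires at most $\delta(m+1)^{\delta+1}$ tests of freeness, followed by Gaussian elimination on matrices with at most $(m+1)^{\delta+1}$ rows and columns.

To test whether a set $I$ is free, we look for an action $a\in I$ and a vector $d$ such that

$$g_{a'}(d)\le0\quad\forall a'\in I,\qquad d\not\perp L_a. \tag{4}$$

If they exist, no balanced subset of $I$ contains $a$, as is seen by multiplying the relation in Definition 2.3 by $d^\top$. We then delete $a$ and repeat. When no such pair exists, the remaining set is empty or, by Stiemke's theorem of the alternative, balanced. The original set is free exactly in the first case. To search for (4), we minimize $d^\top v$, for each basis reward $v$ of each $L_a$, subject to $\|d\|_\infty\le1$ and $g_{a'}(d)\le0$ for $a'\in I$, and check for a negative value. This is a linear program. In the oracle model, the oracle finds violated constraints, so the ellipsoid method solves it in polynomial time (Grötschel et al., 1988).

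It remains to implement Step (a) with an oracle. Let $V$ be the span of the rewards of $a$ found so far, and query $\pm u$ for each $u$ in a basis of $V^\perp$. Either some answer lies outside $V$, and we add it, or $V=L_a$. □

Since all irredundant sets are listed, a sufficient set of least cost, for given nonnegative action costs, is found within the same time bound. Other targets are handled by adding slack actions.

**Corollary 3.1.** *Let $D=\{x: Ex=e,\ Cx\le c\}$ be a rational polyhedron with $\ell$ inequality constraints, and let $\delta_E$ be the deficiency of the game with rewards $EM(a,b)-e$. In either model, approachability of $D$ can be decided in time $(m+\ell+1)^{O(\delta_E)}$ times a polynomial in the size of the game and of $D$.*

**Proof.** Give action $a$ the rewards $(EM(a,b)-e,\ CM(a,b)-c)$, and add $\ell$ actions with constant rewards $(0,e_i)$, where $e_i$ is the $i$th unit vector in $\mathbb R^\ell$. Fix a response. A convex combination of the new rewards that equals zero must put positive weight on the original actions. Hence such a combination exists if and only if the convex hull of the original rewards meets $D$.

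Now consider a set consisting of $J\subseteq\mathcal A$ and $j$ slack actions. Projecting its span on the first block of coordinates gives the span of the vectors $EM(a,b)-e$, $a\in J$, and the kernel of this projection has dimension at least $j$. So the new game has deficiency at most $\delta_E$, and Theorem 3.1 applies. □

### 3.2. Finding an excluding response

A negative answer from LEANSETS does not come with an excluding response. Fixing the values $f(a)$ one at a time does not work directly, because it shrinks the spaces $L_a$ and may increase the deficiency. We instead remove one action and one dimension together.

**Theorem 3.2.** *In the explicit model, if $\{0\}$ is not approachable, an excluding response can be found in time $(m+1)^{O(\delta)}$ times a polynomial.*

**Proof.** Let $F\subseteq\mathbb R^k$ be an affine subspace, parallel to the linear subspace $W$, and let $J\subseteq\mathcal A$. A *solution* of the pair $(F,J)$ is a point $d\in F$ with $g_a(d)\ge1$ for all $a\in J$. Define $\nu_F$, $\operatorname{core}_F$, and the deficiency of $(F,J)$ using the projections on $W$ of the rewards of the actions in $J$. It suffices to find a solution of $(\mathbb R^k,\mathcal A)$. All subspaces $F$ below are defined by equations of the form $d^\top M(a,b)=1$, and so have polynomial size.

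We can decide whether a pair of deficiency at most δ has a solution, as follows. Write $F=\{d_0+Vz\}$, where the columns of $V$ form a basis of $W$. By Farkas' lemma and the usual size bound on basic certificates, there is an $\eta>0$ of polynomial size with the following property. For every response $f$, the system $M(a,f(a))^\top(d_0+Vz)\ge1$, $a\in J$, is feasible if and only if it is feasible with "$\ge1$" replaced by "$>1-\eta$." Hence $(F,J)$ has a solution if and only if $\{0\}$ is not approachable in the game with rewards

$$\big(V^\top M(a,b),\ d_0^\top M(a,b)-1+\eta\big),\qquad a\in J,$$

and one more action with constant reward $(0,1)$. As in Corollary 3.1, this game has deficiency at most δ.

Now let $(F,J)$ be a pair of deficiency at most δ that has a solution, and let $K=\operatorname{core}_F(J)$. We first solve $(F,K)$. If $L_K\perp W$, any point of $F$ will do. Otherwise, we claim that some solution lies on a hyperplane $H=\{d: d^\top M(a,b)=1\}$ with $a\in K$ and $M(a,b)\not\perp W$. Indeed, take a solution and a maximizing reward for each $a\in K$. The corresponding inequalities define a nonempty polyhedron of solutions in $F$. If this polyhedron is all of $F$, any such $H$ works. If not, one of its boundary points relative to $F$ lies on such an $H$.

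Each pair $(F\cap H,\ K\setminus\{a\})$ of this form has deficiency at most δ. This is because $\nu_F\le\delta-1$ on the proper subsets of $K$, and passing from $F$ to $F\cap H$ lowers each dimension by at most one. We test these pairs, of which there are at most $mn$, and recursively solve one that has a solution. This yields a solution $d$ of $(F,K)$.

It remains to extend $d$ to $J$. For every $I\subseteq J\setminus K$ we have $\nu_F(K\cup I)\le\nu_F(K)$. So the projected rewards of $I$ span at least $|I|$ dimensions modulo those of $K$. By the theorem of Rado (1942), this is the condition for choosing one reward $v_a$ for each $a\in J\setminus K$ so that their projections are linearly independent modulo those of $K$. Such a choice is found by matroid intersection. We can then compute vectors $u_a\in W\cap L_K^\perp$ such that $v_{a'}^\top u_a$ is 1 for $a'=a$ and 0 otherwise. The point

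$$d+\sum_{a\in J\setminus K}(1-v_a^\top d)\,u_a$$

is a solution of $(F,J)$.

The recursion has depth at most $m$. Each level applies to $d$ an affine map of polynomial size, so all numbers have polynomial size. □

### 3.3. Lower bounds

We first show, without any complexity assumption, that the exponent in the number of oracle calls is correct up to an additive constant. In both proofs of this subsection, $p$ and $N$ are positive integers, there are variables $d_{ij}$ for $1\le i\le p$ and $1\le j\le N$, and σ denotes the linear form $\frac1p\sum_{i,j}d_{ij}$. For $\xi\in\{1,\dots,N\}^p$, we let $d^\xi$ be the vector with $d^\xi_{ij}=1$ if $j=\xi_i$, and $d^\xi_{ij}=0$ otherwise. Note that $\sigma=1$ at $d^\xi$.

**Theorem 3.3.** *Let $\delta\ge2$ and $N\ge2$. In the oracle model, every deterministic algorithm that decides whether $\{0\}$ is approachable makes at least $N^{\delta-1}$ oracle calls on some game of deficiency δ with $k=(\delta-1)N$, $m=k+\delta$, and φ polynomial in $k$.*

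**Proof.** Let $p=\delta-1$ and $s_i=\sum_j d_{ij}$. Introduce actions with the constant rewards $d_{ij}$, for all $i,j$, and $s_i-\sigma/2$, for all $i$. Add one action $*$ with

$$g_*(d)=\sum_{i,j}\max\{0,-d_{ij}\}+\max\big\{0,\ \max_i(\sigma/2-s_i)\big\}.$$

This function is a maximum of finitely many linear forms, each of polynomial size, and we take these forms as the rewards of $*$. Call this game $G$. Wherever all the constant rewards are positive, $g_*$ vanishes. Hence $\{0\}$ is approachable in $G$.

Let $G_\xi$ be obtained from $G$ by giving $*$ the additional reward

$$h_\xi(d)=\sigma/8-\sum_i\sum_{j\ne\xi_i}d_{ij}.$$

At $d^\xi$, both $h_\xi$ and the forms $s_i-\sigma/2$ are positive. They remain positive when a small positive number is added to every coordinate, so $\{0\}$ is not approachable in $G_\xi$. All these games have deficiency δ, since $m-k=\delta$ and the $k$ forms $d_{ij}$ are independent.

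Suppose that $h_\xi(d)>g_*(d)$, and let $z=\sum_i\sum_{j\ne\xi_i}\max\{0,d_{ij}\}$. Then

$$z+\max\{0,\ \sigma/2-s_i\}<\sigma/8\qquad\forall i.$$

Consequently $\sigma>0$, every $d_{ij}$ with $j\neq\xi_i$ is less than $\sigma/8$, and $d_{i\xi_i}\ge s_i-z>3\sigma/8$. So ξ is determined by $d$.

Thus, each oracle answer for $G$ is also a valid answer for all but at most one of the $N^p$ games $G_\xi$. An algorithm that makes fewer than $N^p$ calls on $G$ cannot distinguish it from some $G_\xi$. □

For the explicit model we use the exponential time hypothesis (ETH), which asserts that, for some $c>0$, 3SAT with $v$ variables cannot be solved in time $O(2^{cv})$.

**Theorem 3.4.** *Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently large δ, no algorithm decides in time $O(s^{\gamma\delta})$ whether $\{0\}$ is approachable in explicit games of size $s$ with $n=2$ and deficiency at most δ.*

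**Proof.** By the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction from 3SAT, ETH implies that, for some $c'>0$, SUBSET SUM with $v$ positive integers of $O(v)$ bits cannot be solved in time $O(2^{c'v})$. Consider an instance with target $T$ and total sum $S$. Following a familiar device (see Pătraşcu and Williams, 2010), divide the integers into $p=\delta-2$ groups of nearly equal size. List the subset sums of the $i$th group, with repetitions if needed, as $w_{i1},\dots,w_{iN}$, where $N=2^{\lceil v/p\rceil}$. The question is whether $\sum_i w_{i\xi_i}=T$ for some ξ.

Let $\varepsilon=1/(4pS)$ and $u_{ij}=d_{ij}-(1-\varepsilon)\sigma$. With additional variables $t_{ij}$, consider the game given by the inequalities

$$d_{ij}>0\qquad\forall i,j, \tag{5}$$

$$u_{i1}-t_{i1}>0,\qquad \max\{u_{ij}-t_{ij},\ t_{i,j-1}-t_{ij}\}>0\qquad\forall i,\ \forall j\ge2, \tag{6}$$

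$$t_{iN}>0\qquad\forall i, \tag{7}$$

$$\sigma/2\pm\Big(\sum_{i,j}w_{ij}d_{ij}-T\sigma\Big)>0. \tag{8}$$

Each action has at most two rewards. The forms $d_{ij}$ and $u_{ij}-t_{ij}$ are linearly independent, and (7)–(8) account for $p+2$ actions. So the deficiency is at most δ.

For a given $d$, the inequalities (6)–(7) can be satisfied if and only if $\max_j u_{ij}>0$ for every $i$. Indeed, (6) implies $t_{ij}<\max_{j'\le j}u_{ij'}$ by induction on $j$. Conversely, we may take $t_{ij}=\max_{j'\le j}u_{ij'}-j\eta$ with a small $\eta>0$.

If $\sum_i w_{i\xi_i}=T$, then a small positive perturbation of $d^\xi$ extends to a solution of (5)–(8). Conversely, take a solution and scale it so that $\sigma=1$. Choose ξ so that $d_{i\xi_i}>1-\varepsilon$ for every $i$. The entries of $d-d^\xi$ sum to zero, and the negative ones have total magnitude less than $p\varepsilon$. Hence $\|d-d^\xi\|_1<2p\varepsilon$, and

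$$\Big|\sum_{i,j}w_{ij}d_{ij}-\sum_i w_{i\xi_i}\Big|<2p\varepsilon S=\tfrac12.$$

Together with (8), this shows that the integer $\sum_i w_{i\xi_i}$ differs from $T$ by less than 1, and so equals $T$.

For fixed δ, the game has size, and can be constructed in time, at most $2^{2v/p}$ times a polynomial in $v$. Take $\gamma=c'/5$, and let δ be large enough that $2/p<c'$ and $\delta/p\le2$. An algorithm as in the statement would then solve SUBSET SUM in time $O(2^{c'v})$, a contradiction. □

### 3.4. The case of simultaneous actions

We finally show that Theorem 3.1 depends on the order of moves. Write $M(a,q)=\sum_b q_bM(a,b)$ for a mixed action $q$ of $P_2$. When the players move simultaneously, $\{0\}$ is approachable if and only if $0\in\operatorname{conv}\{M(a,q):a\in\mathcal A\}$ for every $q$ (Blackwell, 1956).

**Theorem 3.5.** *With simultaneous actions, deciding whether $\{0\}$ fails to be approachable is NP-hard, even for explicit games with $m=k+1$ and $\delta=1$.*

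**Proof.** Given a rational symmetric $n\times n$ matrix $Q$, it is NP-complete to decide whether $q^\top Qq<0$ for some $q\ge0$ (Murty and Kabadi, 1987). Let $k=n+1$, $\mathcal B=\{1,\dots,n\}$ and $\mathcal A=\{0,1,\dots,n,*\}$, and define

$$M(0,b)=(e_b,0),\qquad M(i,b)=(-e_i,Q_{ib})\quad(1\le i\le n),\qquad M(*,b)=(0,-1).$$

For any fixed $b$, the rewards of the actions other than 0 are linearly independent, so $\delta=1$. For a mixed action $q$, the solutions of $\sum_a\pi_aM(a,q)=0$ are the multiples of the vector given by $\pi_0=1$, $\pi_i=q_i$ and $\pi_*=q^\top Qq$. Hence $\{0\}$ is approachable if and only if $q^\top Qq\ge0$ for every $q\ge 0$. □

## References

Aharoni, R., Linial, N., 1986. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. J. Combin. Theory Ser. A 43, 196–204.

Alur, R., Forejt, V., Moarref, S., Trivedi, A., 2013. Safe schedulability of bounded-rate multi-mode systems. arXiv:1302.0745.

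Blackwell, D., 1956. An analog of the minimax theorem for vector payoffs. Pacific J. Math. 6, 1–8.

de Silva, V., Ghrist, R., 2007. Coverage in sensor networks via persistent homology. Algebr. Geom. Topol. 7, 339–358.

Fleischner, H., Kullmann, O., Szeider, S., 2002. Polynomial-time recognition of minimal unsatisfiable formulas with fixed clause-variable difference. Theoret. Comput. Sci. 289, 503–516.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

Hatcher, A., 2002. Algebraic Topology. Cambridge University Press.

Impagliazzo, R., Paturi, R., Zane, F., 2001. Which problems have strongly exponential complexity? J. Comput. System Sci. 63, 512–530.

Keller, C., Perles, M.A., 2025. Complements of finite unions of convex sets. arXiv:2508.19413.

Klee, V., von Hohenbalken, B., Lewis, T., 1993. On the recognition of S-systems. Linear Algebra Appl. 192, 187–204.

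Kullmann, O., 2000. An application of matroid theory to the SAT problem. In: Proc. 15th IEEE Conference on Computational Complexity, pp. 116–124.

Kullmann, O., 2003. Lean clause-sets: Generalizations of minimally unsatisfiable clause-sets. Discrete Appl. Math. 130, 209–249.

Le Roux, S., Pauly, A., Raskin, J.-F., 2016. Minkowski games. arXiv:1609.07048.

Mannor, S., Tsitsiklis, J.N., 2009. Approachability in repeated games: Computational aspects and a Stackelberg variant. Games Econ. Behav. 66, 315–325.

Murty, K.G., Kabadi, S.N., 1987. Some NP-complete problems in quadratic and nonlinear programming. Math. Program. 39, 117–129.

Pătraşcu, M., Williams, R., 2010. On the possibility of faster SAT algorithms. In: Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, pp. 1065–1075.

Rado, R., 1942. A theorem on independence relations. Quart. J. Math. 13, 83–89.

Szeider, S., 2004. Minimal unsatisfiable formulas with bounded clause-variable difference are fixed-parameter tractable. J. Comput. System Sci. 69, 656–674.
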